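# The resolvent iteration with tame nonconvergent perturbations follows the projected iteration on the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract :** Sunthrayuth and Kumam proved that a resolvent iteration with convergent perturbations $u_n$ converges strongly to a point of $\Omega=F(S)\cap(A+B)^{-1}0\neq\emptyset$, where $S$ is nonexpansive, $A$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone. We describe the same iteration when $\{u_n\}$ does not converge. We keep their conditions on the weights and allow arbitrary step sizes in a compact subinterval of $(0,2\alpha)$. Suppose that $S$ is quasi-nonexpansive, $I-S$ is demiclosed at zero, and $\{u_n\}$ is relatively compact or, more generally, *tame*. Then the iterates are asymptotic in norm to those of the iteration that projects exactly onto $\Omega$ at every step, and they converge to a given solution if and only if an averaged variational inequality holds. In infinite dimensions, tameness is necessary for the asymptotic equivalence to hold for all such problems. For nonexpansive $S$, the equivalence holds for all bounded perturbations exactly when the problem is boundedly regular. We give applications to nonconvex minimization over $\Omega$ and to ergodic random perturbations.

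**Keywords :** Maximal monotone operator; Quasi-nonexpansive mapping; Nonconvergent perturbation; Asymptotic equivalence; Strong convergence; Hilbert space

**2020 Mathematics Subject Classification :** 47H05; 47H08; 47H09; 47J25; 49J40

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. We write $P_K$ for the metric projection onto a closed convex set $K$, and $F(S)$ for the set of fixed points of $S$.

**Definition 1.1.** A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitzian. It is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(S)$. We call $I-S$ *demiclosed at zero* if $w_k\rightharpoonup w$ and $w_k-Sw_k\to0$ imply $w=Sw$.

**Definition 1.2.** Given $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for $x,y\in C$. The *resolvents* of a maximal monotone operator $B$ are the mappings $J^B_\lambda=(I+\lambda B)^{-1}$, $\lambda>0$.

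Our subject is the problem of finding a point of
$$\Omega:=F(S)\cap(A+B)^{-1}0 \tag{1.1}$$
under the following hypothesis.

**(H)** $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with domain in $C$, $S:C\to C$ is quasi-nonexpansive, $I-S$ is demiclosed at zero, and $\Omega\neq\emptyset$.

Two special cases are classical.

1. For $S=I$, it is the variational inclusion $0\in Ax+Bx$.
2. For $C=H$ and $A=B=0$, it is the fixed point problem for $S$.

In 1967, Halpern [8] obtained strong convergence in the second case, for nonexpansive $S$, by pulling each iterate towards a fixed anchor. In 2010, Takahashi, Takahashi and Toyoda [18] did the same for (1.1). Sunthrayuth and Kumam [17] then replaced the anchor by a sequence of perturbations $u_n\in H$. Starting from $x_1\in C$, they set
$$\begin{cases}y_n=J^B_{\lambda_n}\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n\big),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n .\end{cases}\tag{1.2}$$
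Consider the conditions

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $0<a\le\beta_n\le b<1$;
- **(C3)** $0<a'\le\lambda_n\le b'<2\alpha$.

**Theorem SK** ([17, Theorem 3.2]). *Assume (H) and (C1)–(C3), with $S$ nonexpansive. Suppose also that $\lambda_{n+1}-\lambda_n\to0$, that $\lambda_n/(1-\alpha_n)$ stays in a compact subinterval of $(0,2\alpha)$, and that $u_n\to u$. Then $x_n\to P_\Omega u$.*

Related schemes are known to tolerate summable errors or errors of order $o(\alpha_n)$ [5, 9, 11]; see [6] for recent quantitative results. In the viscosity method, $u_n=f(x_n)$ for a contraction $f$ [14], and Maingé [12] extended that method to quasi-nonexpansive mappings. In these results the perturbations settle down to a single anchor, up to a negligible error.

We determine what (1.2) does when they do not. Put $\gamma_n=(1-\beta_n)\alpha_n$ and consider the *projected iteration*
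$$z_1\in\Omega,\qquad z_{n+1}=P_\Omega\big((1-\gamma_n)z_n+\gamma_nu_n\big).\tag{1.3}$$
It involves $A$, $B$ and $S$ only through $\Omega$, and it cannot normally be computed. Under (H) and (C1)–(C3) we prove the following.

1. If $\{u_n\}$ is tame (Definition 2.3), then $\|x_n-z_n\|\to0$. This yields a necessary and sufficient condition for convergence in each individual problem (Theorem 3.1). Relatively compact sequences are tame, so Theorem SK is a special case.
2. If $S$ is nonexpansive and $\{u_n\}$ is merely bounded, then $\limsup\|x_n-z_n\|$ is at most twice the measure of noncompactness of $\{u_n\}$. It vanishes for all bounded $\{u_n\}$ exactly when the problem is boundedly regular (Theorem 3.3).
3. If $\dim H=\infty$, no perturbation other than a tame one gives $\|x_n-z_n\|\to0$ for all problems satisfying (H) and all initial points (Theorem 3.4).

The closest earlier result of the first type known to us is due to Shah and Borkar [16]. In Euclidean space, they couple stochastic approximation with a fast iteration designed to compute a projection, and show that a projected dynamical system is followed. In our setting the unanchored iteration does not compute $P_\Omega$, and it need not even converge in norm [7]. Theorem 3.1 also assumes no error bound and no compactness of the operators.

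Two ideas in its proof are borrowed. Splitting off a telescoping part of a perturbation comes from stochastic approximation [10, 19]. Comparing solutions of an integral inequality with one coarse implicit scheme comes from the work of Bénilan [4] and Moreau [13] on evolution equations.

## 2 Preliminaries

From now on, (C1)–(C3) are in force. We write
$$s_n=1-\beta_n,\qquad e_n=\gamma_nu_n,\qquad T_\lambda=J^B_\lambda(I-\lambda A),$$
$$\operatorname{res}(w)=\|w-Sw\|+\|w-T_\alpha w\|\qquad(w\in C).$$
Note that $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

**Lemma 2.1** ([1]). *Let $A$ and $B$ be as in (H).*

1. *$P_K$ is nonexpansive, and $z=P_Kx$ if and only if $z\in K$ and $\langle x-z,p-z\rangle\le0$ for all $p\in K$.*
2. *$J_\lambda^B$ is nonexpansive and $A$ is $1/\alpha$-Lipschitzian. For $0<\lambda\le2\alpha$, the mappings $I-\lambda A$ and $T_\lambda$ are nonexpansive, and $F(T_\lambda)=(A+B)^{-1}0$.*
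3. *If $T:C\to C$ is nonexpansive, then $I-T$ is demiclosed at zero. If $T$ is quasi-nonexpansive, then $F(T)$ is closed and convex.*

In particular, $\Omega$ is closed and convex under (H).

**Lemma 2.2** (see [20]). *If $a_n\ge0$, $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$ for large $n$, and $\limsup\delta_n\le r$ with $r\ge0$, then $\limsup a_n\le r$.*

The usual statement has $r=0$; apply it to $\max\{a_n-r,0\}$.

For a finite set $W$ of indices, put $\gamma(W)=\sum_{n\in W}\gamma_n$. A *window sequence* is a sequence of finite integer intervals $W_k$ with $\min W_k\to\infty$ and $\sup_k\gamma(W_k)<\infty$.

Let $N_1=1$, and let $N_{j+1}$ be the least integer for which the *block* $I_j=[N_j,N_{j+1})$ satisfies $\gamma(I_j)\ge1$. Then $\gamma(I_j)<2$. For $t_n\ge0$, define
$$[t_n]=\limsup_{j\to\infty}\sum_{n\in I_j}t_n .$$
Clearly $[t_{n+1}]\le2[t_n]$. An interval $W$ with $\gamma(W)\le\Gamma$ meets at most $\Gamma+2$ blocks. Hence a window sequence with $\gamma(W_k)\le\Gamma$ satisfies
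$$\limsup_{k\to\infty}\sum_{n\in W_k}t_n\le(\Gamma+2)[t_n].\tag{2.1}$$

**Definition 2.3.** The sequence $\{u_n\}$ is *tame* if, for every $\varepsilon>0$, there is a decomposition
$$e_n=r_n+c_n+g_{n+1}-g_n\tag{2.2}$$
with the following properties:

- $[\|r_n\|]\le\varepsilon$ and $[\|g_n\|^2]\le\varepsilon^2$;
- the $c_n$ lie in one finite-dimensional subspace, $c_n\to0$, and $[\|c_n\|]<\infty$.

**Remark 2.4.** Every relatively compact sequence is tame. Indeed, choose a finite-dimensional subspace $E$ within distance $\varepsilon/2$ of all $u_n$, and take $c_n=\gamma_nP_Eu_n$ and $g_n=0$. Sequences with $\sum\alpha_n\|u_n\|<\infty$ are tame, as are those with $e_n=g_{n+1}-g_n$ and $\|g_n\|^2=o(\alpha_n)$. Sums of tame sequences are tame.

Moreover, (2.2) gives $[\|e_n\|^2]\le16\varepsilon^2$. Thus every tame sequence satisfies $[\|e_n\|^2]=0$, and in particular $e_n\to0$.

**Lemma 2.5.** *Assume (H), and let $2\kappa=(1-b)\min\{a,1-b'/(2\alpha)\}$. For the sequence (1.2), put*
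$$h_n=\gamma_n(u_n-x_n),\qquad D_n=\|x_n-y_n\|^2+\|x_n-Sy_n\|^2 .$$
*Then the following hold.*

**(D1)** *We have $\|x_{n+1}-x_n\|^2\le D_n$ and, for all $p\in\Omega$,*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa D_n+2\langle h_n,x_n-p\rangle+\kappa^{-1}\|h_n\|^2 .$$

**(D2)** *If $D_n\to0$, $h_n\to0$ and $x_n\rightharpoonup v$ along a subsequence, then $v\in\Omega$.*

*There is also a constant $K_0$ such that*
$$\operatorname{res}(y_n)\le K_0\big(\sqrt{D_n}+\|h_n\|\big).\tag{2.3}$$
*The sequence (1.3) satisfies (D1) and (D2) as well, with $h_n'=\gamma_n(u_n-z_n)$ and $D_n'=\|z_{n+1}-z_n\|^2$ in place of $h_n$ and $D_n$.*

*Proof.* By (1.2),
$$w_n:=\lambda_n^{-1}(x_n-y_n+h_n/s_n)-Ax_n\in By_n .$$
For $p\in\Omega$ we have $-Ap\in Bp$, so $\langle w_n+Ap,y_n-p\rangle\ge0$. Also,
$$\langle Ax_n-Ap,y_n-p\rangle\ge\alpha\|Ax_n-Ap\|^2-\|Ax_n-Ap\|\,\|x_n-y_n\|\ge-\tfrac1{4\alpha}\|x_n-y_n\|^2 .$$
These two inequalities give
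$$\|y_n-p\|^2\le\|x_n-p\|^2-\Big(1-\frac{\lambda_n}{2\alpha}\Big)\|x_n-y_n\|^2+\frac2{s_n}\langle h_n,y_n-p\rangle .$$
Therefore
$$\begin{aligned}\|x_{n+1}-p\|^2&=\beta_n\|x_n-p\|^2+s_n\|Sy_n-p\|^2-\beta_ns_n\|x_n-Sy_n\|^2\\&\le\|x_n-p\|^2-2\kappa D_n+2\langle h_n,y_n-p\rangle .\end{aligned}$$
Since $2\langle h_n,y_n-x_n\rangle\le\kappa D_n+\kappa^{-1}\|h_n\|^2$ and $x_{n+1}-x_n=s_n(Sy_n-x_n)$, we obtain (D1).

Next, $y_n=J^B_\alpha(y_n+\alpha w_n)$, so $\|y_n-T_\alpha y_n\|\le\alpha\|w_n+Ay_n\|$. Together with $\|y_n-Sy_n\|\le2\sqrt{D_n}$, (C2), (C3) and the Lipschitz continuity of $A$, this proves (2.3). In the situation of (D2), we thus have $y_n\rightharpoonup v$ and $\operatorname{res}(y_n)\to0$. Demiclosedness gives $v\in\Omega$.

Finally, $z_{n+1}=P_\Omega(z_n+h_n')$, so Lemma 2.1 yields
$$\|z_{n+1}-p\|^2\le\|z_n-p\|^2-D_n'+2\langle h'_n,z_{n+1}-p\rangle .$$
As $2\kappa\le1$, (D1) follows as before. Property (D2) holds because $z_n\in\Omega$. $\square$

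**Lemma 2.6.** *Assume (H), with $S$ nonexpansive, and write (1.2) as $x_{n+1}=G_n(x_n,u_n)$. For large $n$, all $x,x',w\in C$ and all $u,u'\in H$,*
$$\|G_n(x,u)-G_n(x',u')\|\le(1-\gamma_n)\|x-x'\|+\gamma_n\|u-u'\|,\tag{2.4}$$
$$\|G_n(w,w)-w\|\le2\operatorname{res}(w).\tag{2.5}$$

*Proof.* For large $n$, the mapping $I-\frac{\lambda_n}{1-\alpha_n}A$ is nonexpansive. This gives (2.4), as in [17].

The point $y=T_\alpha w$ satisfies $y=J^B_{\lambda_n}\big(y+\frac{\lambda_n}{\alpha}(w-y)-\lambda_nAw\big)$. Hence
$$\|y-T_{\lambda_n}w\|\le|1-\lambda_n/\alpha|\,\|w-y\|\le\|w-y\| .$$
Now (2.5) follows from $\|G_n(w,w)-w\|\le\|T_{\lambda_n}w-w\|+\|Sw-w\|$. $\square$

**Definition 2.7.** For a bounded set $E\subset H$, the *measure of noncompactness* $\chi(E)$ is the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $E$. Problem (1.1) is *boundedly regular* (compare [2]) if $\operatorname{dist}(w_k,\Omega)\to0$ for every bounded sequence $\{w_k\}\subset C$ with $\operatorname{res}(w_k)\to0$.

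## 3 Main Results

### 3.1 Tame perturbations

**Theorem 3.1.** *Assume (H) and (C1)–(C3), and let $\{u_n\}$ be tame. Define $\{x_n\}$ by (1.2) and $\{z_n\}$ by (1.3).*

(i) *The sequence $\{x_n\}$ is relatively compact, and $\|x_n-z_n\|\to0$.*

(ii) *It converges strongly to a point $x^*\in\Omega$ if and only if*
$$\limsup_{k\to\infty}\sum_{n\in W_k}\gamma_n\langle u_n-x^*,p-x^*\rangle\le0\tag{3.1}$$
*for every $p\in\Omega$ and every window sequence $\{W_k\}$.*

*Proof.* We use only tameness, (D1) and (D2). Thus every estimate for $\{x_n\}$ also holds for $\{z_n\}$. These properties are invariant under a common translation of $x_n$, $z_n$, $u_n$ and $\Omega$. We may therefore assume that $0\in\Omega$, and that $x^*=0$ in (ii). We shall repeatedly use the identity
$$\langle g_{n+1}-g_n,x_n-p\rangle=\langle g_{n+1},x_{n+1}-p\rangle-\langle g_n,x_n-p\rangle-\langle g_{n+1},x_{n+1}-x_n\rangle .\tag{3.2}$$

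**Step 1. The sequence $\{x_n\}$ is bounded, $[D_n]<\infty$ and $[\|h_n\|^2]=0$.**

Take (2.2) with $\varepsilon=1$; then $\{g_n\}$ is bounded. Put $V_n=\|x_n\|^2-2\langle g_n,x_n\rangle$. For large $n$,
$$\kappa^{-1}\|h_n\|^2\le\tfrac2\kappa\|e_n\|^2+\gamma_n\|x_n\|^2,\qquad 2\|g_{n+1}\|\sqrt{D_n}\le\tfrac\kappa2D_n+\tfrac2\kappa\|g_{n+1}\|^2 .$$
Hence (D1) and (3.2), with $p=0$, give
$$V_{n+1}+\gamma_n\|x_n\|^2+\tfrac\kappa2D_n\le V_n+t_n(1+\|x_n\|),\tag{3.3}$$
where $t_n=2\|r_n+c_n\|+\frac2\kappa(\|e_n\|^2+\|g_{n+1}\|^2)$ satisfies $[t_n]<\infty$.

Suppose that $\{x_n\}$ is unbounded. Choose $m_k\to\infty$ with
$$R_k:=\|x_{m_k}\|=\max_{n\le m_k}\|x_n\|\to\infty,$$
and choose $l_k$ with $1\le\gamma([l_k,m_k))\le2$. Uniformly for $n\in[l_k,m_k]$, we have $V_n=\|x_n\|^2+O(R_k)$. Summing (3.3) over $[n,m_k)$ and using (2.1), we get $\|x_n\|^2\ge R_k^2-O(R_k)$. Summing over $[l_k,m_k)$ then gives
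$$R_k^2-O(R_k)\le\sum_{l_k\le n<m_k}\gamma_n\|x_n\|^2\le V_{l_k}-V_{m_k}+O(R_k)\le O(R_k),$$
which is impossible. So $\{x_n\}$ is bounded. Summing (3.3) over blocks gives $[D_n]<\infty$, and Remark 2.4 gives $[\|h_n\|^2]=0$.

The next three steps prove the following statement.

**Claim.** *Let $0<\eta\le1$ and $n_k\to\infty$. There are $p^*\in\Omega$ and a subsequence along which*
$$\limsup\|x_{n_k}-p^*\|\le\eta\quad\text{and}\quad\limsup\|z_{n_k}-p^*\|\le\eta .$$
*If (3.1) holds, one can take $p^*=0$.*

**Step 2. A partition of the indices preceding $n_k$.**

Let $R\ge1$ bound all $\|x_n\|$ and $\|z_n\|$, and put $K=\{p\in\Omega:\|p\|\le R\}$. Choose $\Gamma\ge1$, and then $\varepsilon\in(0,1)$, so that
$$\frac{R^2}{1+2\Gamma}\le\frac{\eta^2}3,\qquad(\Gamma+3)\Big(4R+\frac2\kappa\Big)\varepsilon\le\frac{\eta^2}6 .$$
Fix a decomposition (2.2) for this $\varepsilon$. By (D1) and (3.2), for $p\in K$ and $l\le m$,
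$$\|x_m-p\|^2\le\|x_l-p\|^2+\sum_{l\le n<m}\big(2\langle c_n-\gamma_nx_n,x_n-p\rangle+\theta_n\big)+4R(\|g_l\|+\|g_m\|),\tag{3.4}$$
where
$$\theta_n=4R\|r_n\|+\kappa^{-1}\|g_{n+1}\|^2+\kappa^{-1}(\|e_n\|+R\gamma_n)^2,\qquad[\theta_n]\le(4R+2/\kappa)\varepsilon .$$

Choose a window sequence $W_k=[m_k,n_k)$ with $\gamma(W_k)\to\Gamma$. Put $\sigma_n=\gamma_n+\|c_n\|$. By (2.1), we may pass to a subsequence along which $\sum_{W_k}\sigma_n\to L\in[\Gamma,\infty)$. Set $Q=4R^2L+1$, choose an integer $M$ with
$$2RL\sqrt{(R^2+2Q)/M}+2LQ/M\le\eta^2/3,\tag{3.5}$$
and put $\delta=L/M$.

Let $\nu_k=\max_{W_k}(\sigma_n+\|e_n\|)^{1/2}$, so that $\nu_k\to0$. Call $n\in W_k$ *good* if $D_n+D_n'+\|g_n\|^2\le\nu_k$, and *bad* otherwise. By Step 1 and (2.1), there are $O(1/\nu_k)$ bad indices. Consequently,
$$\sum_{n\in W_k\text{ bad}}(\sigma_n+\|e_n\|)=O(\nu_k)\to0 .\tag{3.6}$$

Let $l_0$ and $l_M$ be the first and last good indices. For $0<i<M$, let $l_i$ be the first good index with $\sum_{m_k\le n<l_i}\sigma_n\ge i\delta$. These indices depend on $k$. By (3.6) and $\sigma_n\to0$, they exist for large $k$, and the intervals $E_i=[l_i,l_{i+1})$ satisfy $\sum_{E_i}\sigma_n\to\delta$.

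Passing to a further subsequence, we may assume for each $i$ that
$$\gamma(E_i)\to\tau_i,\qquad\sum_{E_i}\theta_n\to\omega_i,\qquad\sum_{E_i}c_n\to\bar c_i,\qquad\sum_{E_i}e_n\rightharpoonup\bar e_i,$$
$$x_{l_i}\rightharpoonup v_i,\qquad\|x_{l_i}-v_i\|^2\to d_i,$$
and that the analogues of the last two limits exist for $z_{l_i}$. Then
$$\tau_i\le\delta,\qquad\sum_i\tau_i=\Gamma,\qquad\sum_i\omega_i\le\eta^2/6,\qquad4R\|\bar e_i-\bar c_i\|\le\omega_i .\tag{3.7}$$
The last inequality follows from (2.2), since $g_{l_i}\to0$. By (D2), $v_i\in K$. Moreover,
$$\phi_i(p):=\lim_k\|x_{l_i}-p\|^2=d_i+\|v_i-p\|^2,\qquad d_i\le\phi_i(0)\le R^2 .$$

**Step 3. An estimate on each interval $E_i$.**

Put $\mu_i=4R^2\delta+\omega_i$. By (3.4), uniformly for $p\in K$ and good indices $l\le m$ in $[l_i,l_{i+1}]$,
$$\|x_m-p\|^2\le\|x_l-p\|^2+\mu_i+o(1).\tag{3.8}$$

Let $n=n(k)\in E_i$ be good, and suppose that $x_n\rightharpoonup w$ and $\|x_n-w\|^2\to d$ along some subsequence. Then $w\in K$ by (D2). Applying (3.8) with $(l,m,p)=(l_i,n,v_i)$ and with $(l,m,p)=(n,l_{i+1},w)$, we obtain
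$$d+\|w-v_i\|^2\le d_i+\mu_i,\qquad d_{i+1}\le d+\mu_i .$$
Thus every such weak limit satisfies
$$\|w-v_i\|\le\rho_i:=(d_i-d_{i+1}+2\mu_i)^{1/2}.\tag{3.9}$$
The choice $n=l_i$ shows that the quantity under the root is nonnegative.

Fix $p\in K$. Let $P$ be the orthogonal projection onto the finite-dimensional span of $p$ and all $c_n$. Since $P$ turns weak convergence into strong convergence, (3.9) implies
$$\limsup_k\ \max_{n\in E_i\text{ good}}\|P(x_n-v_i)\|\le\rho_i .$$
Together with (3.6) and $\|c_n-\gamma_np\|\le R\sigma_n$, this gives
$$\limsup_k\sum_{E_i}\langle c_n-\gamma_np,x_n-v_i\rangle\le R\delta\rho_i .$$
Also, (3.6) and (3.8) with $m=l_{i+1}$ give
$$\liminf_k\sum_{E_i}\gamma_n\|x_n-p\|^2\ge\tau_i\big(\phi_{i+1}(p)-\mu_i\big).$$

Now use (3.4) with $l=l_i$ and $m=l_{i+1}$, and write
$$\langle c_n-\gamma_nx_n,x_n-p\rangle=\langle c_n-\gamma_np,v_i-p\rangle+\langle c_n-\gamma_np,x_n-v_i\rangle-\gamma_n\|x_n-p\|^2 .$$
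Let $k\to\infty$, and replace $\bar c_i$ by $\bar e_i$ using (3.7). For every $p\in K$, we obtain
$$(1+2\tau_i)\phi_{i+1}(p)\le\phi_i(p)+2\langle\bar e_i-\tau_ip,v_i-p\rangle+\Delta_i,\tag{3.10}$$
where $\Delta_i=2R\delta\rho_i+2\delta\mu_i+2\omega_i$.

We have $\sum_i\mu_i\le Q$. The terms $d_i$ in (3.9) telescope, so $\sum_i\rho_i^2\le R^2+2Q$. By the Cauchy–Schwarz inequality, (3.5) and (3.7),
$$\sum_{i=0}^{M-1}\Delta_i\le2\eta^2/3 .$$

**Step 4. Proof of the Claim.**

Define
$$p_0=0,\qquad p_{i+1}=P_K\Big(\frac{p_i+\bar e_i}{1+\tau_i}\Big),\qquad p^*=p_M .$$
Since $v_i\in K$, Lemma 2.1 gives
$$2\langle\bar e_i-\tau_ip_{i+1},v_i-p_{i+1}\rangle\le2\langle p_{i+1}-p_i,v_i-p_{i+1}\rangle\le\phi_i(p_i)-\phi_i(p_{i+1}).$$
Taking $p=p_{i+1}$ in (3.10), we get
$$(1+2\tau_i)\phi_{i+1}(p_{i+1})\le\phi_i(p_i)+\Delta_i .$$
As $\prod_i(1+2\tau_i)\ge1+2\Gamma$, it follows that
$$\phi_M(p^*)\le\frac{R^2}{1+2\Gamma}+\sum_i\Delta_i\le\eta^2 .$$
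All indices strictly between $l_M$ and $n_k$ are bad. Hence $\sum_{l_M\le n<n_k}\|h_n\|\to0$ by (3.6), and (D1) yields $\limsup\|x_{n_k}-p^*\|\le\eta$.

The points $p_i$ depend only on $K$, $\bar e_i$ and $\tau_i$. The argument for $\{z_n\}$ therefore leads to the *same* point $p^*$. If (3.1) holds, then $\langle\bar e_i,p\rangle\le0$ for all $p\in K$, and induction gives $p_i=0$ for all $i$. The Claim is proved.

**Step 5. Conclusion.**

Apply the Claim to a sequence $n_k$ realizing $\limsup\|x_n-z_n\|$. This upper limit is at most $2\eta$ for every $\eta$, so it is zero. The Claim also excludes a subsequence of $\{x_n\}$ whose terms are pairwise at least $3\eta$ apart. Thus $\{x_n\}$ is totally bounded, and (i) holds. Under (3.1), the Claim with $p^*=0$ gives $x_n\to0$.

Conversely, suppose that $x_n\to0$. Fix $p\in\Omega$ and a window sequence $\{W_k\}$. Summing (D1) over $W_k$ and using Step 1, we obtain
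$$\liminf_k\sum_{W_k}\langle e_n,x_n-p\rangle\ge0 .$$
For any $\varepsilon>0$, (2.1), (2.2) and (3.2) give
$$\limsup_k\Big|\sum_{W_k}\langle e_n,x_n\rangle\Big|\le\limsup_k\sum_{W_k}\|g_{n+1}\|\sqrt{D_n}\le K_1\varepsilon,$$
where $K_1$ depends only on $[D_n]$ and $\sup_k\gamma(W_k)$. Hence $\sum_{W_k}\langle e_n,x_n\rangle\to0$, and (3.1) follows. $\square$

Define the weighted means of the perturbations by $\bar u_1=0$ and $\bar u_{n+1}=(1-\gamma_n)\bar u_n+\gamma_nu_n$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, if $\bar u_n\rightharpoonup u$, then $x_n\to P_\Omega u$. For $u=0$, the limit is the element of $\Omega$ of least norm.*

*Proof.* We have
$$\sum_{l\le n<m}\gamma_n(u_n-u)=\bar u_m-\bar u_l+\sum_{l\le n<m}\gamma_n(\bar u_n-u),$$
which tends weakly to zero along every window sequence. For $x^*=P_\Omega u$ and $p\in\Omega$, we also have $\langle u-x^*,p-x^*\rangle\le0$. Thus (3.1) holds. $\square$

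If $u_n\to u$, then $\{u_n\}$ is tame and $\bar u_n\to u$. So Corollary 3.2 contains Theorem SK, without its additional conditions on $\lambda_n$.

### 3.2 Arbitrary bounded perturbations

**Theorem 3.3.** *Assume (H) and (C1)–(C3), with $S$ nonexpansive. Fix $x_1\in C$ and $z_1\in\Omega$.*

(i) *For every bounded $\{u_n\}$, the sequences $\{x_n\}$ and $\{z_n\}$ are bounded, and*
$$\limsup_{n\to\infty}\|x_n-z_n\|\le2\chi(\{u_n\}),\qquad\chi(\{x_n\})\le\chi(\{u_n\}).$$

(ii) *We have $\|x_n-z_n\|\to0$ for every bounded $\{u_n\}$ if and only if (1.1) is boundedly regular.*

*Proof.* First, let $r>\chi(\{u_n\})$. Choose a sequence $\{u_n'\}$ with finitely many values such that $\|u_n-u_n'\|\le r$. Let $\{x_n'\}$ and $\{z_n'\}$ be the corresponding sequences (1.2) and (1.3). Inequality (2.4) also holds for the update in (1.3). Lemma 2.2 therefore gives
$$\limsup\|x_n-x_n'\|\le r,\qquad\limsup\|z_n-z_n'\|\le r .$$
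By Theorem 3.1, $\{x_n'\}$ is relatively compact and $x_n'-z_n'\to0$. This proves (i).

Next, suppose that (1.1) is boundedly regular and that $\{u_n\}$ is bounded. The vectors
$$q_n=u_n-z_n-(z_{n+1}-z_n)/\gamma_n$$
are bounded, because $\|z_{n+1}-z_n\|\le\gamma_n\|u_n-z_n\|$. They satisfy $\langle q_n,p-z_{n+1}\rangle\le0$ for $p\in\Omega$. Hence
$$\langle q_n,x_n-z_{n+1}\rangle\le\|q_n\|\operatorname{dist}(x_n,\Omega).$$
Combine (D1) for $p=z_{n+1}$ with
$$\|x_n-z_{n+1}\|^2\le\|x_n-z_n\|^2-2\langle z_{n+1}-z_n,x_n-z_{n+1}\rangle .$$
This gives
$$\|x_{n+1}-z_{n+1}\|^2\le(1-2\gamma_n)\|x_n-z_n\|^2+\gamma_n\delta_n,$$
where $\delta_n=2\|q_n\|\operatorname{dist}(x_n,\Omega)-\kappa D_n/\gamma_n+O(\gamma_n)$.

Along any subsequence on which $\delta_n\ge0$, we have $D_n=O(\gamma_n)$. By (2.3) and bounded regularity, $\operatorname{dist}(y_n,\Omega)\to0$ along it, and so $\operatorname{dist}(x_n,\Omega)\to0$. Thus $\limsup\delta_n\le0$, and Lemma 2.2 gives $x_n-z_n\to0$.

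Finally, suppose that (1.1) is not boundedly regular. Choose $1=m_1<m_2<\cdots$ with $\gamma([m_k,m_{k+1}))\ge k$. There are $c>0$ and a bounded sequence $\{w_k\}\subset C$ with
$$\operatorname{dist}(w_k,\Omega)\ge c,\qquad(m_{k+1}-m_k)\operatorname{res}(w_k)\to0 .$$
Put $u_n=w_k$ for $m_k\le n<m_{k+1}$. By Lemma 2.6 and (i), for large $k$,
$$\|x_{m_{k+1}}-w_k\|\le \exp(-k)\|x_{m_k}-w_k\|+2(m_{k+1}-m_k)\operatorname{res}(w_k)\to0 .$$
Since $z_n\in\Omega$, we conclude that $\limsup\|x_n-z_n\|\ge c$. $\square$

### 3.3 Necessity of tameness

If $\Omega=\{0\}$, then $z_n=0$ for all $n$. The next theorem is therefore a converse of Theorem 3.1(i).

**Theorem 3.4.** *Assume (C1)–(C3) and $\dim H=\infty$, and suppose that $\{u_n\}$ is not tame. Take $C=H$ and $A=B=0$. Then there are $x_1\in H$ and a quasi-nonexpansive $S:H\to H$, with $F(S)=\{0\}$ and $I-S$ demiclosed at zero, for which $x_n\not\to0$.*

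*Proof.* For $S=-I$, we have $x_{n+1}=(\beta_n-s_n+\gamma_n)x_n-e_n$. This settles the case $e_n\not\to0$. So assume that $e_n\to0$, and fix $\varepsilon\in(0,1]$ for which no decomposition as in Definition 2.3 exists. Let $H_k=\operatorname{span}\{u_1,\dots,u_k\}$ and $P_k=P_{H_k}$.

**Step 1. A slowly varying path correlated with $e_n$.**

Let $k,m\ge1$ be integers, and let $I_j=[N,N')$ with $N'\ge k$. Let $\mathcal K(j,k,m)$ consist of all families $(r_n+c_n+g_{n+1}-g_n)_{n\in I_j}$ with $r_n,g_n\in H_{N'}$, $c_n\in H_k$, $g_N=g_{N'}=0$, and
$$\sum\|r_n\|\le\varepsilon,\qquad\sum\|g_n\|^2\le\varepsilon^2,\qquad\sum\|c_n\|\le k,\qquad\|c_n\|\le k/m .$$
This is a compact convex set containing $0$.

For every $k$ there is an $m$ such that $(e_n)_{n\in I_j}\notin\mathcal K(j,k,m)$ for infinitely many $j$. Otherwise we could fix $k$, let $m$ tend to infinity slowly with $j$, and join the block decompositions into one of the excluded kind.

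For each $k$, choose such a block $I_{j_k}=[N,N')$. Take it so late that $j_k\ge j_{k-1}+2$, and that $\gamma_n\le1/2$ and $\|e_n\|\le\varepsilon/(4m^2)$ on it. By separation, there are $\xi_n\in H_{N'}$ with $\sum\langle e_n,\xi_n\rangle=1$ whose pairing with every element of $\mathcal K(j_k,k,m)$ is less than $1$. Testing with $r$ alone and with $g$ alone gives
$$\|\xi_n\|\le1/\varepsilon,\qquad\sum_{N<n<N'}\|\xi_n-\xi_{n-1}\|^2\le1/\varepsilon^2 .$$
The set $E=\{n:\|P_k\xi_n\|\ge1/k\}$ has fewer than $m$ elements. Otherwise, taking $c_n=\frac kmP_k\xi_n/\|P_k\xi_n\|$ at $m$ of them would give a pairing of at least $1$.

Put $\psi_n=\min\{1,\operatorname{dist}(n,E)/m\}$, with $\psi_n=1$ if $E$ is empty. Then $\psi_n\ne1$ for at most $2m^2$ indices, and $\sum|\psi_n-\psi_{n-1}|^2\le2$. Hence the vectors $\zeta_n=\frac\varepsilon3\psi_n\xi_n$ satisfy
$$\|\zeta_n\|\le1,\quad\|P_k\zeta_n\|\le\frac1k,\quad\sum_{N<n<N'}\|\zeta_n-\zeta_{n-1}\|^2\le1,\quad\sum_{N\le n<N'}\langle e_n,\zeta_n\rangle\ge\frac\varepsilon6 .\tag{3.11}$$

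**Step 2. Linear mappings adapted to the path.**

Choose an orthonormal sequence $\{f_k\}$ with $f_k$ orthogonal to the space $H_{N'}$ of the $k$-th chosen block. On that block, define backwards
$$\pi_{N'}=\zeta_{N'-1},\qquad\pi_n=\beta_n\pi_{n+1}+(s_n-\gamma_n)\zeta_n .$$
Then $\|\pi_n\|\le1$ and $\|P_k\pi_n\|\le1/k$. The numbers $\delta_n=\|\pi_{n+1}-\zeta_n\|$ satisfy $\delta_{N'-1}=0$ and
$$\delta_{n-1}\le b\delta_n+\gamma_n+\|\zeta_n-\zeta_{n-1}\| .$$
By Minkowski's inequality, $\sum\delta_n^2\le Q:=9/(1-b)^2$.

Let $\Lambda=(2+Q)\exp(4)$ and $v_{N'}=\pi_{N'}+\Lambda f_k$. Define backwards
$$t_n'=(\|v_{n+1}\|^2-\|\zeta_n\|^2)^{1/2},\qquad w_n=\zeta_n+t_n'f_k,\qquad v_n=\beta_nv_{n+1}+(s_n-\gamma_n)w_n .$$
We check by backward induction that this is well defined, that $v_n=\pi_n+t_nf_k$ with $t_n\ge0$, and that $2\le\|v_n\|\le\Lambda+1$.

Suppose this holds for the indices greater than $n$. Then $\|w_n\|=\|v_{n+1}\|$ and $t_{n+1},t_n'\ge1$. Consequently,
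$$|t_{n+1}-t_n'|=\frac{\big|\|\zeta_n\|^2-\|\pi_{n+1}\|^2\big|}{t_{n+1}+t_n'}\le\delta_n .$$
Thus $\|v_{n+1}-w_n\|^2\le2\delta_n^2$, and $\|\beta_nv_{n+1}+s_nw_n\|^2\ge\|v_{n+1}\|^2-\delta_n^2$. It follows that
$$(1-\gamma_n)\|v_{n+1}\|-\delta_n^2\le\|v_n\|\le\|v_{n+1}\| .$$
The product of the factors $1-\gamma_n$ over the block is at least $\exp(-4)$. Hence $\|v_n\|\ge \exp(-4)\Lambda-Q=2$, which completes the induction.

The vectors $\pi_n$ lie in $\bigcup_iH_i$ and satisfy $\|P_k\pi_n\|\le1/k$, while $f_k\rightharpoonup0$. Therefore $v_n\rightharpoonup0$ along the chosen blocks. Define
$$L_ny=\langle y,w_n\rangle\,\frac{v_{n+1}}{\|v_{n+1}\|^2}$$
for $n$ in a chosen block, and $L_n=0$ otherwise. Then $\|L_n\|\le1$.

**Step 3. The mapping $S$.**

Here $y_n=\alpha_nu_n+(1-\alpha_n)x_n$. Choose $x_1$ so that $y_1\ne0$. Given distinct nonzero $y_1,\dots,y_n$, choose $\hat y_n$ with
$$\|\hat y_n\|<\|y_n\|,\qquad\|\hat y_n-L_ny_n\|<2^{-n},$$
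in such a way that $x_{n+1}=\beta_nx_n+s_n\hat y_n$ gives $y_{n+1}\notin\{0,y_1,\dots,y_n\}$. This is possible because the two inequalities define a nonempty open set, and $\hat y_n\mapsto y_{n+1}$ is injective.

Set $Sy_n=\hat y_n$, and $Sy=0$ at all other points. Then $S$ is quasi-nonexpansive, $F(S)=\{0\}$, and $\{x_n\}$ is the sequence (1.2).

To check demiclosedness, let $q_i\rightharpoonup q$ and $q_i-Sq_i\to0$. Then $Sq_i\rightharpoonup q$, and no single $y_n$ occurs infinitely often among the $q_i$. After passing to a subsequence, either $Sq_i=0$ for all $i$, or $q_i=y_{n_i}$ with $n_i\to\infty$. In the second case, $L_{n_i}y_{n_i}$ is zero or a bounded multiple of $v_{n_i+1}$, so $Sq_i\rightharpoonup0$. In both cases $q=0$.

Finally, $e_n\perp f_k$ on the $k$-th chosen block, so there
$$\langle\beta_nx_n+s_nL_ny_n,v_{n+1}\rangle=\langle x_n,v_n\rangle+\langle e_n,\zeta_n\rangle .$$
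Summing over the block and using (3.11), we obtain
$$\langle x_{N'},v_{N'}\rangle-\langle x_N,v_N\rangle\ge\frac\varepsilon6-(\Lambda+1)2^{1-N}.$$
Since the $v_n$ are bounded, $x_n\not\to0$. $\square$

**Remark 3.5.** The mapping just constructed need not be continuous. We do not claim that tameness is necessary when only nonexpansive mappings are allowed, or when $\dim H<\infty$.

## 4 Some applications

### 4.1 Application to nonconvex minimization

Following Sadovskii [15], call a continuous mapping $f:H\to H$ *condensing* if it maps bounded sets to bounded sets and $\chi(f(E))<\chi(E)$ whenever $E$ is bounded and $\chi(E)>0$. Examples are the sum of a contraction and a continuous compact mapping, and every continuous mapping when $\dim H<\infty$.

For a continuously differentiable function $\varphi:H\to\mathbb R$, let
$$\Sigma=\{z\in\Omega:\langle\nabla\varphi(z),p-z\rangle\ge0\ \text{ for all }p\in\Omega\}$$
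be its set of critical points on $\Omega$. The next result replaces the contraction of the viscosity method by a condensing mapping, and it does not require $\varphi$ to be convex. Its last part uses a standard argument on critical values (compare [3]).

**Theorem 4.1.** *Assume (H) and (C1)–(C3), with $S$ nonexpansive. Let $f$ be condensing, with $\|f(x)\|\le\rho\|x\|+K_2$ for some $\rho\in[0,1)$ and $K_2\ge0$. Take $u_n=f(x_n)$ in (1.2) and (1.3). Then $\{x_n\}$ is relatively compact and $\|x_n-z_n\|\to0$.*

*Suppose in addition that $f=I-\nabla\varphi$ and that $\varphi(\Sigma)$ has empty interior. Then $\varphi(x_n)$ converges, and all cluster points of $\{x_n\}$ lie in $\Sigma$. If $\Sigma$ is countable, then $\{x_n\}$ converges strongly to a point of $\Sigma$.*

*Proof.* First, fix $p\in\Omega$. Since $G_n(p,p)=p$, (2.4) gives, for some constant $K_3$ and large $n$,
$$\|x_{n+1}-p\|\le\big(1-(1-\rho)\gamma_n\big)\|x_n-p\|+\gamma_nK_3 .$$
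So $\{x_n\}$ and $\{u_n\}$ are bounded. Theorem 3.3 gives $\chi(\{x_n\})\le\chi(f(\{x_n\}))$, which forces $\chi(\{x_n\})=0$. Thus $\{u_n\}$ is relatively compact, and $x_n-z_n\to0$ by Theorem 3.1.

Next, let $f=I-\nabla\varphi$. By continuity and relative compactness, $q_n:=f(x_n)-f(z_n)\to0$. The bounded vectors $w_n=(z_{n+1}-z_n)/\gamma_n$ satisfy
$$\langle\nabla\varphi(z_n)-q_n+w_n,\,p-z_{n+1}\rangle\ge0\qquad(p\in\Omega).\tag{4.1}$$
Hence, if $z_n\to z$ and $w_n\to0$ along a subsequence, then $z\in\Sigma$. Taking $p=z_n$ in (4.1), and using the continuity of $\nabla\varphi$ and relative compactness again, we get
$$\varphi(z_{n+1})\le\varphi(z_n)-\gamma_n\|w_n\|^2+o(\gamma_n).\tag{4.2}$$

Suppose that $\liminf\varphi(z_n)<t<\limsup\varphi(z_n)$. Then $\varphi(z_n)\le t<\varphi(z_{n+1})$ for infinitely many $n$. Along these indices, (4.2) gives $w_n\to0$ and $\varphi(z_n)\to t$. So $t\in\varphi(\Sigma)$. As $\varphi(\Sigma)$ contains no interval, $\varphi(z_n)$ converges, and hence so does $\varphi(x_n)$.

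Finally, let $z_{n_k}\to z$. Choose intervals $W_k$ starting at $n_k$ with $1\le\gamma(W_k)\le2$. By (4.2), $\sum_{W_k}\gamma_n\|w_n\|^2\to0$. Therefore $\min_{W_k}\|w_n\|\to0$ and $\max_{W_k}\|z_n-z\|\to0$, so $z\in\Sigma$.

The cluster set of a relatively compact sequence with $z_{n+1}-z_n\to0$ is connected. If $\Sigma$ is countable, this set is a single point. $\square$

### 4.2 Application to random perturbations

**Theorem 4.2.** *Let $H$ be separable, $\beta_n=1/2$ and $\alpha_n=2/(n+2)$. Let $\{u_n\}$ be a stationary ergodic sequence of random vectors with $\mathbb E\|u_1\|<\infty$. Then, almost surely, $x_n\to P_\Omega(\mathbb Eu_1)$ simultaneously for all problems satisfying (H), all step sizes satisfying (C3) and all $x_1\in C$.*

*Proof.* Here $\gamma_n=1/(n+2)$ and $\bar u_{n+1}=(u_1+\dots+u_n)/(n+2)$. Also $N_{j+1}+2\le 8(N_j+2)$, because $\gamma(I_j)<2$.

For each integer $m\ge1$, choose a Borel mapping $\psi_m:H\to H$ with finitely many values such that $\mathbb E\|u_1-\psi_m(u_1)\|\le1/m$. By Birkhoff's ergodic theorem, almost surely and for every $m$, the arithmetic means of $\psi_m(u_n)$ and of $\|u_n-\psi_m(u_n)\|$ converge to their expectations.

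On this event $\bar u_n\to\mathbb Eu_1$. The choice $c_n=\gamma_n\psi_m(u_n)$, $g_n=0$ in (2.2) gives $[\|r_n\|]\le 8/m$, so $\{u_n\}$ is tame. Corollary 3.2 applies. $\square$

### 4.3 Application to variational inequalities

Let $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$. The normal cone operator $B$ of $C$ is maximal monotone, with $J_\lambda^B=P_C$ and $(A+B)^{-1}0=VI(C,A)$; see [18]. Theorem 3.1 therefore gives the following extension of [17, Theorem 4.3].

**Theorem 4.3.** *Let $A$ and $S$ be as in (H), with $\Omega=F(S)\cap VI(C,A)\ne\emptyset$. Assume (C1)–(C3), and let $\{u_n\}$ be tame. For $x_1\in C$, define*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n\big).$$
*Then $\|x_n-z_n\|\to0$, where $\{z_n\}$ is given by (1.3). The sequence $\{x_n\}$ converges strongly to $x^*\in\Omega$ if and only if (3.1) holds for all $p\in\Omega$ and all window sequences.*
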